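# A Short Proof that Pre-processing for Triangulation Preserves Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Bodlaender, Koster, van den Eijkhof and van der Gaag showed that the graph of a probabilistic network can be shrunk by local rules in such a way that an optimal triangulation of the remainder extends to an optimal triangulation of the whole. Their argument treats the rules separately and relies on the Arnborg–Proskurowski theorem on graphs of treewidth three. We prove the full result, including that theorem, by working directly with elimination orderings. One identity accounts for the reversal of all the rules, and the theorem on treewidth three follows from counting the neighbours of a single vertex.

## 1 Introduction

The cost of junction-tree inference in a probabilistic network depends heavily on the largest clique in the chosen triangulation of its moralised graph. Minimising this clique is hard, so it pays to shrink the graph first. H.L. Bodlaender, A.M.C.A. Koster, F. van den Eijkhof and L.C. van der Gaag [1] do this with four rules, controlled by a lower bound *low* on the treewidth. Their main result is that the resulting method is correct:

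- every rule preserves the maximum of *low* and the treewidth of the current graph;
- when no rule applies to a non-empty graph, *low* may be raised, up to the value four;
- undoing the reduction turns an optimal triangulation of the reduced graph into an optimal triangulation of the input;
- triangulated graphs and graphs of treewidth at most three are reduced to the empty graph.

In [1], three of the rules have a lemma each, proved by exhibiting a minor and then rebuilding a triangulation. The proof for the fourth rule is omitted; see also the journal version [2]. The deepest step is the raising of *low* from three to four. For this step, and for the claim on treewidth three, [1] cites a theorem of S. Arnborg and A. Proskurowski [3]. A closely related characterisation is due to Y. Kajitani, A. Ishizuka and S. Ueno [4].

In this paper, we prove all four claims. The only result we assume is the textbook description of triangulated graphs by perfect elimination schemes. The main simplification is Lemma 3, which replaces the appeal to [3]. In an optimal ordering, we take the first vertex that has an earlier neighbour, and compare its original degree with its degree when it is eliminated. This one inequality forces a reducible configuration. No embedding in a 3-tree, tree decomposition or connectivity argument is needed. A smaller simplification is that no triangulation is rebuilt rule by rule: each rule is an initial segment of an ordering, so one identity covers every reversal.

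Several ingredients are borrowed. Vertex elimination is classical [5, 6], and Lemma 1 is standard. The contractions used for the almost simplicial and buddy rules are those of [1]. General rules that subsume many of the individual ones were given by van den Eijkhof, Bodlaender and Koster [7]. The idea of looking just beyond the leaves of a decomposition is also old. As we recall it, [3] does this in a 3-tree containing the graph; we have not compared our proof line by line with [3, 4]. O. Bachtler and I. Heinrich use smooth tree decompositions to find unavoidable subgraphs in cubic graphs of treewidth three [8, Lemma 28]. A lemma of K. Meeks and A. Scott (see [9, Lemma 3]) makes a similar extremal choice in a rooted tree decomposition. Our contribution is the form of this choice in an ordering and the count that follows from it.

Section 2 fixes the terminology. Section 3 shows that the rules are safe and that one of them always applies at treewidth at most three. Section 4 deduces the main theorem, and Section 5 concludes.

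## 2 Definitions

All graphs are finite, simple and undirected. We use no special property of moralised graphs. The set of neighbours of a vertex $v$ is $N(v)$, and $\deg(v)=|N(v)|$.

A graph is *triangulated* if it has no induced cycle of length four or more. A *triangulation* of $G$ is a triangulated graph obtained by adding edges to $G$, and its *width* is its largest clique size minus one. The *treewidth* $\tau(G)$ is the least width of a triangulation of $G$, and a triangulation attaining it is *optimal*. The empty graph is given width 0.

An ordering of the vertices is a *perfect elimination scheme* if the later neighbours of each vertex form a clique. We use the classical fact that a graph is triangulated exactly when it has such a scheme [6]. Its width then equals the largest number of later neighbours of a vertex, because every clique consists of its first vertex and some later neighbours of that vertex.

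To *eliminate* $v$ is to make $N(v)$ a clique and delete $v$; the result is denoted $G*v$. Given an ordering $f$ of $G$, eliminate the vertices in that order. The *width* $\operatorname{wd}_G(f)$ is the largest degree that a vertex has at the moment of its elimination, or 0 if $G$ is empty. Write $(X;f)$ for the sequence $X$ followed by $f$. By definition, every ordering $f$ of $G*v$ satisfies

$$\operatorname{wd}_G(v;f)=\max\bigl(\deg(v),\ \operatorname{wd}_{G*v}(f)\bigr). \tag{1}$$

The *fill-in* of $G$ given an ordering $f$ consists of $G$ and all edges created by the eliminations. In the fill-in, the later neighbours of a vertex are its neighbours at elimination, and these form a clique. The fill-in is thus a triangulation of width $\operatorname{wd}_G(f)$. Conversely, let $f$ be a perfect elimination scheme of a triangulation $H$ of $G$. By induction, eliminating along $f$ in $G$ creates only edges of $H$, so $\operatorname{wd}_G(f)$ is at most the width of $H$. Hence

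$$\tau(G)=\min_f \operatorname{wd}_G(f). \tag{2}$$

To *contract* $x$ *into* a neighbour $y$ is to join $y$ to all other neighbours of $x$ and delete $x$. The following fact is standard, and we prove it only to keep the paper self-contained.

**Lemma 1** *Deleting a vertex or contracting an edge does not increase the treewidth, and it keeps a triangulated graph triangulated.*

**Proof.** It suffices to show that each operation turns a triangulated graph $H$ into a triangulated graph of no greater width, since we can apply this to an optimal triangulation. For deletion this is clear.

For contraction of $\{x,y\}$, take a perfect elimination scheme of $H$, say with $x$ before $y$. Give the merged vertex the name and position of $y$. The later neighbours of $x$ form a clique containing $y$, so no edge is created among the vertices after $x$. These vertices therefore keep their later neighbours. For a vertex before $x$, the set of later neighbours changes only in that $x$, if present, is replaced by $y$. This set remains a clique and does not grow. □

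## 3 Safe reduction rules

A reduction rule replaces a pair $(G,\mathit{low})$, where $\mathit{low}\ge1$, by a pair $(G',\mathit{low}')$. As in [1], it is called *safe* if

$$\max(\mathit{low},\tau(G))=\max(\mathit{low}',\tau(G')).$$

Each rule of [1] finds one of the configurations below and eliminates the sequence $X$ listed with it. Different letters denote different vertices, and there are no conditions other than those shown.

| configuration | condition | $X$ | $d$ |
|---|---|---|---|
| simplicial | $N(v)$ is a clique | $v$ | $\deg(v)$ |
| almost simplicial | $N(v)\setminus\{w\}$ is a clique, where $w\in N(v)$ | $v$ | $\deg(v)$ |
| buddy | $N(v)=N(w)=\{x,y,z\}$ | $v,w$ | 3 |
| cube | $N(u)=\{a,b,c\}$, $N(a)=\{u,v,w\}$, $N(b)=\{u,w,x\}$, $N(c)=\{u,x,v\}$ | $a,b,c,u$ | 3 |

**Lemma 2** *Let $G$ contain one of these configurations, and let $G'$ result from eliminating $X$. Then:*

- *(a) $\operatorname{wd}_G(X;f)=\max(d,\operatorname{wd}_{G'}(f))$ for every ordering $f$ of $G'$;*
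- *(b) $\tau(G')\le\tau(G)\le\max(d,\tau(G'))$;*
- *(c) $d\le\tau(G)$ in the simplicial and cube cases;*
- *(d) if $G$ is triangulated, then so is $G'$.*

**Proof.** In each case, contractions and deletions have the same effect as the eliminations.

- *Simplicial.* Delete $v$. Before the deletion, $N(v)\cup\{v\}$ is a clique of size $d+1$.
- *Almost simplicial.* Contract $v$ into $w$.
- *Buddy.* Contract $v$ into $x$ and $w$ into $y$. This makes $\{x,y,z\}$ a clique.
- *Cube.* Contract $a$ into $v$, $b$ into $w$, and $c$ into $x$. Like the elimination of $a,b,c$, this makes $\{u,v,w,x\}$ a clique, of size $d+1$. Now $N(u)=\{v,w,x\}$, and we delete $u$.

Lemma 1 gives (d) and the first inequality of (b). With the two cliques of size $d+1$, it also gives (c). Every vertex of $X$ has degree $d$ when it is eliminated, so (a) follows from (1). Minimising over $f$ in (a) and using (2) gives the second inequality of (b). □

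This lemma contains Lemmas 1, 2 and 3 of [1], as well as the corresponding statement for the cube. The four rules can be stated in two groups.

**Simplicial vertex rule and cube rule**
Given the configuration, eliminate $X$ and replace *low* by $\max(\mathit{low},d)$.

**Almost simplicial vertex rule and buddy rule**
Given the configuration, and provided that $d\le\mathit{low}$, eliminate $X$.

In both groups $\mathit{low}'=\max(\mathit{low},d)$. Also $d\le\max(\mathit{low},\tau(G))$, by (c) in the first group and by the proviso in the second. Therefore (b) yields

$$\max(\mathit{low},d,\tau(G'))\ \le\ \max(\mathit{low},\tau(G))\ \le\ \max(\mathit{low},d,\tau(G')). \tag{3}$$

Both ends equal $\max(\mathit{low}',\tau(G'))$, so all four rules are safe.

Some special cases have their own names. The *islet* and *twig rules* are the simplicial vertex rule for $d=0$ and $d=1$. The *series* and *triangle rules* are the almost simplicial vertex rule for $d=2$ and $d=3$. Once $\mathit{low}\ge d$, the series rule applies to any vertex of degree two, and the triangle rule to any vertex of degree three that lies in a triangle. Following [1], we put

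- $PR\text{-}1=\{\text{islet, twig}\}$,
- $PR\text{-}2=PR\text{-}1\cup\{\text{series}\}$,
- $PR\text{-}3=PR\text{-}2\cup\{\text{triangle, buddy, cube}\}$.

The next lemma justifies raising *low*. Its case $k=3$ is the theorem of Arnborg and Proskurowski.

**Lemma 3** *Let $k\in\{1,2,3\}$ and $\mathit{low}\ge k$. If $G$ is non-empty and $\tau(G)\le k$, then some rule of $PR\text{-}k$ applies to $G$.*

**Proof.** By (2), we can fix an ordering of width at most $k$. Its first vertex has degree at most $k$. Any vertex of degree at most $\min(k,2)$ admits a rule of $PR\text{-}k$, so we may assume that $k=3$ and that all degrees are at least three. We also assume that the triangle and buddy rules do not apply, and we find a cube.

Let $u$ be the first vertex that has an earlier neighbour in $G$. Let $A\ne\emptyset$ and $B$ be the sets of its earlier and later neighbours in $G$. The vertices before $u$ are pairwise non-adjacent, so each of them still has its original neighbourhood when it is eliminated. Each $a\in A$ therefore has degree exactly three: its neighbours are $u$ and a pair $P_a$ of vertices after $u$. Let $P$ be the union of these pairs.

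When $u$ is eliminated, its neighbourhood is $P\cup B$. The sets $P$ and $B$ are disjoint, since a vertex in $P_a\cap B$ would form a triangle with $a$ and $u$. Hence

$$|P|+|B|\ \le\ 3\ \le\ \deg_G(u)\ =\ |A|+|B|. \tag{4}$$

As the buddy rule does not apply, the pairs $P_a$ are distinct. Together with (4), this gives

$$|P|\le|A|\le\binom{|P|}{2}.$$

Since $2\le|P|\le3$, it follows that $|P|=|A|=3$, and then $B=\emptyset$ by (4). So $N(u)=A$, and the pairs $P_a$ are the three pairs in $P$. This is the cube configuration. □

No rule increases the treewidth, by Lemma 2(b). Applying Lemma 3 repeatedly shows that, with $\mathit{low}\ge k$, the rules of $PR\text{-}k$ alone reduce every graph of treewidth at most $k$ to the empty graph, in whatever order they are used.

## 4 Computational method

The method of [1] takes a graph $G$ with at least one edge, in practice the moralised graph of a network. It proceeds as follows.

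1. Start with $G'=G$, $\mathit{low}=1$ and an empty sequence $S$.
2. As long as some rule applies to $G'$, execute any such rule and append its sequence $X$ to $S$.
3. If $G'$ is non-empty and $\mathit{low}<4$, add one to *low* and return to step 2.
4. Find a triangulation $H$ of $G'$, exactly or heuristically, and a perfect elimination scheme $f$ of $H$.
5. Return the fill-in of $G$ given $(S;f)$.

In [1], $S$ is stored as a stack, and popping it onto the front of $f$ produces $(S;f)$. The requirement in step 3 that $G'$ be non-empty comes from Section 3 of [1]. It keeps *low* a valid lower bound and has no effect on the output. The reduction terminates, because every rule removes a vertex and step 3 raises *low* at most three times.

**Theorem** *All the reduction rules are safe. Moreover, for any choices made in step 2:*

- *(i) $\tau(G)=\max(\mathit{low},\tau(G'))$ throughout the reduction;*
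- *(ii) $\operatorname{wd}_G(S;f)=\max(\mathit{low},\operatorname{wd}_{G'}(f))$ for every ordering $f$ of $G'$;*
- *(iii) if $H$ has width $h$, then the output is a triangulation of $G$ of width at most $\max(\mathit{low},h)$, and it is optimal whenever $H$ is optimal, in particular when $G'$ is empty;*
- *(iv) if $G$ is triangulated or $\tau(G)\le3$, then the reduction ends with $G'$ empty.*

**Proof.** Safeness was shown in (3).

The equality in (i) holds initially because $G$ has an edge, and step 2 preserves it by safeness. When step 3 raises *low* from $k\le3$ to $k+1$, the graph $G'$ is non-empty and admits no rule. Lemma 3 then gives $\tau(G')\ge k+1$, so the maximum is unchanged.

For (ii), let $D$ be the largest degree at elimination of a vertex of $S$, or 0 if $S$ is empty. By (1),

$$\operatorname{wd}_G(S;f)=\max(D,\operatorname{wd}_{G'}(f)).$$

Every rule leaves $\mathit{low}\ge d$, and *low* never decreases. With (i) and (2), we get $D\le\mathit{low}\le\tau(G)\le\operatorname{wd}_G(S;f)$. Replacing $D$ by *low* therefore leaves the maximum unchanged.

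The scheme $f$ of step 4 has $\operatorname{wd}_{G'}(f)\le h$, so (ii) gives the bound in (iii). If $h=\tau(G')$, this bound equals $\tau(G)$ by (i).

For (iv), suppose that the reduction ends with $G'$ non-empty. Then $\mathit{low}\ge4$, so $\tau(G)\ge4$ by (i). Furthermore, $G'$ has no simplicial vertex, and hence no perfect elimination scheme. By Lemma 2(d), $G$ is not triangulated. □

## 5 Conclusions and further research

The correctness of the pre-processing method rests on three observations. The rules are eliminations, so they can be undone by identity (1). They can also be carried out by contractions and deletions, so they do not increase the treewidth. At treewidth at most three, the count (4) shows that they cannot get stuck. The implementation and the experiments of [1] are separate matters, which we have not revisited.

The ceiling of four in step 3 is the best possible for these rules. The graph $K_{4,4}$ is 4-regular and has no triangles, so no rule applies to it. Yet eliminating one side first gives an ordering of width four.

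Rules that suffice for treewidth four were found by D.P. Sanders [10]. The vertex $u$ of Lemma 3 can be chosen at any width, but at width four the count no longer determines its surroundings. We leave open whether a refinement of this choice can simplify Sanders' proof as well.
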